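\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title[Local Statistics for Polynomial Link Functions]{Local Spectral Statistics for Random Matrix Ensembles with a Nonlinear Polynomial Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given an integer polynomial $P(x,y)$ and i.i.d.\ random variables $\xi_a$ with mean 0, variance 1 and all moments finite, let $H$ be the symmetric $N\times N$ matrix with entries $\xi_{P(i,j)}/\sqrt N$ for $i\le j$. Earlier work on these ensembles concerns the density of the eigenvalues. We study individual eigenvalues. Suppose that $P$ is not a polynomial in a single linear form and that no row of the infinite array is eventually constant. We prove that the correlation functions converge to those of the Gaussian Orthogonal Ensemble (GOE) at every nonzero bulk energy, that the adjacent spacings follow the GOE law, and that the eigenvectors at these energies are delocalized and satisfy eigenstate thermalization. If in addition $\limsup\|\E H^2\|<2$, as happens for the Helson matrices $\xi_{ij}$ and for $\xi_{i^2+j^2}$, then the energy zero is included, and the largest eigenvalue of $H-(\Tr H/N)I$ has Tracy--Widom fluctuations about 2. The proof combines bounds for integer points on varieties with estimates for tensor networks of resolvents.
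\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background}
Wigner's model for the energy levels of a heavy nucleus makes predictions on two scales. On the large scale, the eigenvalues of a random real symmetric matrix fill out a semicircle. On the scale of a single eigenvalue, their spacings and their extremes follow the laws of the Gaussian Orthogonal Ensemble (GOE). The second prediction is the one that experiments test. For matrices with independent entries both are now theorems (see \cite{EY}).

Much less is known when a pattern forces entries to be equal. Toeplitz and Hankel matrices, which are constant along parallel lines, have limiting densities different from the semicircle \cite{BDJ,HM}. Swanson, Miller, Tor and Winsor \cite{SMTW} replaced the lines by the level curves of a polynomial. They obtained non-semicircular limits for the links $\alpha i\pm\beta j$, and the semicircle for $p_1(i)\pm p_2(j)$ when $\deg p_1\ne\deg p_2$. They set the spacings aside and asked what other polynomials would give. Schenker and Schulz-Baldes \cite{SS} gave counting conditions on a pattern that imply the semicircle law, and Qiu and Zhen \cite{QZ} proved that law for Helson matrices, whose link is $ij$. The inequalities of \cite{BBvH,BvH} locate the extreme eigenvalues of such matrices to within a small negative power of $N$. None of these results resolves individual eigenvalues.

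GOE statistics are known for matrices with weakly correlated entries, in the bulk \cite{AEK,Che,EKS} and at the edge \cite{AEKS}; see also \cite{EHR}. Those theorems assume decay or summability of the correlations. In the bulk they also assume a nondegeneracy condition that forbids two entries of the upper triangle from being equal. Polynomial links lie outside this theory. In a Helson matrix, rows $i$ and $2i$ share half of their variables, and under the link $i^2-j$ one variable can occupy about $\sqrt N$ positions. We show that the GOE statistics survive. Our notation comes first, and the theorems are in \S\ref{sec:results}.

\subsection{Notation}
\subsubsection{Ensembles}
Let $\{\xi_a:a\in\mathbb Z\}$ be i.i.d.\ with a fixed distribution $p$ of mean 0, variance 1 and finite higher moments. For $P\in\mathbb Z[x,y]$ put
\[
L(i,j):=P(\min(i,j),\max(i,j)),\qquad H:=N^{-1/2}\big(\xi_{L(i,j)}\big)_{1\le i,j\le N}.
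\]
The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $u_1,\dots,u_N$. We call $P$ \emph{admissible} if it is not of the form $f(\alpha x+\beta y)$ and $P(i,\cdot)$ is nonconstant for every positive integer $i$. The first condition excludes the generalized Toeplitz and Hankel matrices. The second then amounts to Property B, the standing assumption of \cite{SMTW}: there is a constant $\Delta$ such that no variable occurs more than $\Delta$ times in a row.

The entry $(\E H^2)_{ik}$ is the proportion of columns in which rows $i$ and $k$ carry the same variable. We say that $P$ has \emph{separated rows} if $\limsup_N\|\E H^2\|<2$. Put $\mathcal B=(-2,2)$ if $P$ has separated rows, and $\mathcal B=(-2,2)\setminus\{0\}$ otherwise.

We write $W$ for a GOE matrix with $\E W_{ij}^2=(1+\delta_{ij})/N$. The semicircle law has density $\rho(x)=\frac1{2\pi}\sqrt{4-x^2}$, distribution function $F_{\rm sc}$, and Stieltjes transform $m$, so that $m^2+zm+1=0$.

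\subsubsection{Resolvents and tensors}
Let $G(z)=(H-z)^{-1}$ and $\langle B\rangle=N^{-1}\Tr B$. An event is \emph{overwhelming} if it fails with probability $O(N^{-M})$ for every $M$. We write $Z\prec Z'$ if $|Z|\le N^\epsilon Z'$ is overwhelming for every $\epsilon>0$, uniformly in any parameters.

A tensor of order $k$ is an array with $k$ indices in $\{1,\dots,N\}$, called \emph{legs}. We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $(T,T')$ for the bilinear pairing of tensors. Let $\|T\|_*$ be the largest Hilbert--Schmidt norm of a tensor obtained from $T$ by tracing out some disjoint pairs of legs, possibly none. By Cauchy--Schwarz, $\|T\otimes T'\|_*\le\|T\|_*\|T'\|_*$.

\subsection{Results}\label{sec:results}
\begin{thm}[Bulk Statistics]\label{thm:bulk}
Let $P$ be admissible.
\begin{enumerate}
\item For every $E\in\mathcal B$, $k\ge1$ and $O\in C_c(\mathbb R^k)$, the correlation sum
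\[
\E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}O\big(N\rho(E)(\lambda_{i_1}-E),\dots,N\rho(E)(\lambda_{i_k}-E)\big)
\]
has the same limit as for the GOE.
\item The empirical distribution of the spacings $N(F_{\rm sc}(\lambda_{i+1})-F_{\rm sc}(\lambda_i))$, $1\le i<N$, converges weakly in probability to the Gaudin--Mehta spacing law of the GOE.
\end{enumerate}
\end{thm}

\begin{thm}[Edge Statistics]\label{thm:edge}
Let $P$ be admissible with separated rows. For each $k$, the vector
\[
\Big(N^{2/3}\big(\lambda_{N+1-j}-2-\langle H\rangle\big)\Big)_{1\le j\le k}
\]
has the same limiting distribution as for the GOE. In particular, its first coordinate converges to the Tracy--Widom law. If $P(x,x)$ is nonconstant, the term $\langle H\rangle$ may be omitted. If $P(x,x)$ is constant, then $\sqrt N(\lambda_N-2)$ converges in distribution to $p$.
\end{thm}

\begin{thm}[Eigenvectors]\label{thm:vec}
Let $P$ be admissible and let $J\subset\mathcal B$ be compact. For every deterministic real unit vector $v$ and real matrix $B$,
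\[
\max_{\lambda_i\in J}|v\cdot u_i|\prec N^{-1/2},\qquad
\max_{\lambda_i,\lambda_j\in J}\big|u_i\cdot Bu_j-\delta_{ij}\langle B\rangle\big|\prec N^{-1}\|B\|_2 .
\]
\end{thm}

The last bound is eigenstate thermalization, first proved for Wigner matrices in \cite{CES}. By Lemma \ref{lem:rows}, an admissible $P$ has separated rows if its coefficients are nonnegative, or if $P=p_1(x)+p_2(y)$ with $p_1$ and $p_2$ injective on the positive integers. So all three theorems apply to $xy$, $x^2+y^2$ and $x^2-y$. They also apply to the links $\alpha x^n-\beta y^n$ with $\alpha,\beta\ge1$ and $n\ge2$, which were proposed for study in \cite[\S6]{SMTW}.

The restrictions on the energy and on the rows cannot simply be dropped. Take $P=q(x)+q(y)$ with $q(x)=(x-1)\cdots(x-5)$. The first five rows of $H$ are equal. Hence 0 is a multiple eigenvalue with localized eigenvectors, and $\|H\|\ge\sqrt5-o(1)$.

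The proof follows the zigzag strategy of \cite{CEH,EHR}: we prove estimates far from the real axis, carry them towards the axis by adding a GOE component, and then remove that component. Here the last step changes the covariance of the entries. The change is a tensor $D$ of order four, and we need cancellation when $D$ is contracted with resolvents. We obtain it by bounding all networks of resolvents built on two copies of a tensor. This family of bounds reproduces itself under both steps. Tensor networks are used for a different local law in \cite{FMPW}.

In \S\ref{sec:arith} we prove the arithmetic facts about $P$. In \S\ref{sec:net} we introduce networks and bound them far from the real axis. The GOE component is added in \S\ref{sec:zig} and removed in \S\ref{sec:zag}. We deduce the theorems in \S\ref{sec:conv} and list some open questions in \S\ref{sec:future}.

\section{Bivariate Polynomial Link Functions}\label{sec:arith}
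From now on $P$ is admissible. Let $A_a$ be the $0$--$1$ matrix marking the positions where $L=a$, and let $r_a$ be the number of these positions. Then $H=N^{-1/2}\sum_a\xi_aA_a$. Property B gives
\[
\|A_a\|\le\Delta,\qquad r_a\le\Delta N,\qquad \Big\|\sum_aA_a^k\Big\|\le\Delta^{k-1}N .
\]
We use three known bounds for integer points in a box of side $O(N)$.
\begin{enumerate}
\item[(BP)] A plane curve of bounded degree has $\prec N^{1/2}$ points outside its linear components, uniformly in its coefficients \cite{BP}.
\item[(V)] An irreducible hypersurface in $\mathbb A^4$ of degree at least 4, whose equation is rational and is not a polynomial in two linear forms, has $\prec N^2$ points \cite[Theorem 1.2]{Ver}.
\item[(C)] For nonzero integers $a,b,c$ of size $N^{O(1)}$, the equation $ax^2+by^2=c$ has $\prec1$ solutions of size $N^{O(1)}$ \cite[Lemma 3.5]{VW}.
\end{enumerate}

\subsection{Level Sets}
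\begin{lem}[Sizes of Level Sets]\label{lem:level}
Outside a finite set of exceptional values $a$, independent of $N$, we have $r_a\prec N^{1/2}$ and $\Tr A_a\le C$. Moreover $\sum_ar_a^2\prec N^2$.
\end{lem}
\begin{proof}
Write $P=f(P_0)$ with $f\in\mathbb Q[x]$ and $P_0\in\mathbb Z[x,y]$ indecomposable over $\mathbb C$. By the Bertini--Krull theorem, $P_0-q$ is irreducible over $\mathbb C$ for all but finitely many $q$ (see \cite{BDN} for both facts). Declare the corresponding values $f(q)$ exceptional, together with $P(1,1)$ if $P(x,x)$ is constant. Since $d=\deg P_0\ge2$, the first two bounds follow from (BP) and this choice. For the third, by Cauchy--Schwarz it is enough to show that
\begin{equation}\label{eq:energy}
P_0(x,y)=P_0(x',y')
\end{equation}
has $\prec N^2$ solutions.

Let $d\ge4$. In any factorization of $P_0(x,y)-P_0(x',y')$, one factor is free of $(x,y)$, as we see by specializing $(x',y')$ generically. That factor divides a nonzero constant, so the hypersurface is irreducible. A direction $(v,v')$ along which the equation is invariant satisfies $\partial_vP_0=\partial_{v'}P_0=c$ for a constant $c$, and $c=0$ forces $v=v'=0$. These directions therefore form a space of dimension at most one, and (V) applies.

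If $d=2$, or if $d=3$ and the leading form is a multiple of a cube, then after a unimodular substitution $P_0=\alpha y^2+b(x)y+c(x)$ with $\deg b\le1$. There are three cases.
\begin{itemize}
\item If $\alpha\ne0$, then $4\alpha P_0=(2\alpha y+b(x))^2+g(x)$ with $g$ nonconstant. By the divisor bound, each pair with $g(x)\ne g(x')$ gives $\prec1$ solutions. The other $O(N)$ pairs give $O(N)$ solutions each.
\item If $\alpha=0$ and $\deg b=1$, then $P_0-q_0=b(x)(y+g(x))$ with $q_0\in\mathbb Q$ and $g\in\mathbb Q[x]$. Every level set but one has $\prec1$ points, and that one has $O(N)$.
\item If $\alpha=0$ and $b$ is a nonzero constant, fix $y\ne y'$. Then $x-x'$ divides $b(y'-y)$, and its value determines $x$ up to $O(1)$ choices. The case $y=y'$ gives $O(N^2)$ solutions.
\end{itemize}

Finally let $d=3$, with a leading form $P_3$ that is not a multiple of a cube. Write the two points as $w\pm h$ with $w,h\in\frac12\mathbb Z^2$. Then \eqref{eq:energy} reads $\partial_hP_0(w)+P_3(h)=0$, which is a conic in $w$. The determinant $\delta(h)$ of its quadratic part is a multiple of the Hessian of $P_3$, and so is a nonzero quadratic form. The full determinant of the conic is $\delta(h)P_3(h)$ plus a cubic form in $h$, so it is also a nonzero polynomial. When neither determinant vanishes, completing the square and applying (C) gives $\prec1$ values of $w$. The remaining $O(N)$ nonzero vectors $h$ give $O(N)$ values each, and $h=0$ gives $O(N^2)$.
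\end{proof}

The lemma shows that the crossing word $abab$ never contributes to the fourth moment. For $x^2-y^2$ the limiting fourth moment is therefore 2, and not the larger value reported in \cite[\S6]{SMTW}. In the rest of the paper, \emph{sums over $a$ omit the exceptional values}.

\begin{lem}[Triangles]\label{lem:tri}
We have $\sum_a\Tr A_a^3\prec N^{3/2}$.
\end{lem}
\begin{proof}
We count triples with $L(i,j)=L(j,k)=L(k,i)$. By Property B, only $O(N)$ of them have a repeated or bounded index. So let $i<j<k$ be large, with $P(i,j)=P(i,k)=P(j,k)$.

For fixed $i$, a real line contained in the curve $P(i,y)=P(i,y')$ is either $y=y'$ or $y+y'=\sigma_1(i)$. Here $\sigma_1$ is the rational function giving twice the mean of the roots of $P(i,\cdot)$. By (BP), all but $\prec N^{3/2}$ triples satisfy $j+k=\sigma_1(i)$. In the same way we may assume that $i+j=\sigma_2(k)$ for a rational function $\sigma_2$. Then $\sigma_1(i)+i=i+j+k=\sigma_2(k)+k$. If one of the two outer functions is nonconstant, there are $O(N)$ triples. Otherwise $i+j+k$ is fixed and there are $O(1)$.
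\end{proof}

\subsection{The Covariance Operator}
Define two operators on $N\times N$ matrices, and one matrix, by
\[
\cS[B]:=\frac1N\sum_aA_aBA_a,\qquad \Pi[B]:=\langle B\rangle I,\qquad K:=\cS[I]-I.
\]

\begin{lem}[Overlaps of Rows]\label{lem:rows}
We have $\|K\|_2\le C$ and $|\Tr K|\le C$. If $P$ has separated rows, then $\|K\|\le1-c$ for large $N$. The rows are separated if $P$ has nonnegative coefficients, or if $P=p_1(x)+p_2(y)$ with $p_1,p_2$ injective on the positive integers.
\end{lem}
\begin{proof}
The diagonal entries of $K$ are $O(1/N)$. For $i<k$, the number $NK_{ik}$ is at most the number of $j$ with $L(i,j)=L(k,j)$. This equation is $P(j,i)=P(j,k)$ for $j\le i$, is $P(i,j)=P(k,j)$ for $j\ge k$, and is $P(i,j)=P(j,k)$ in between. Each has $O(1)$ solutions unless it is an identity in $j$. The first two are identities for only finitely many pairs, because a nonconstant polynomial is eventually injective.

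We claim that $k-i$ is bounded when the third is an identity. The real pairs $(x,x')$ with $P(x,\cdot)\equiv P(\cdot,x')$ form an algebraic set whose horizontal and vertical sections are finite. So all but finitely many of its positive integer points lie on finitely many graphs $x'=\phi(x)$, with $\phi$ smooth and increasing to infinity. For large $x$ and $y$ we get
\[
P(x,y)=P(y,\phi(x))=P(\phi(x),\phi(y)).
\]
If $P(x,x)$ is nonconstant, this forces $\phi(x)=x$. Otherwise write $P=c+(y-x)^sP_1$ with $s\ge1$ and $q(x):=P_1(x,x)\not\equiv0$. Letting $y\to x$ gives $q(x)=\phi'(x)^sq(\phi(x))$. Hence $\int_x^{\phi(x)}|q|^{1/s}$ is constant, and $\phi(x)-x$ is bounded. This proves the claim. All but $O(1)$ entries of $K$ are therefore $O(1/N)$, which gives the first two bounds.

The matrix $\E H^2-I$ has nonnegative entries, so its norm is $\|\E H^2\|-1$. It differs from $K$ by $O(1/N)$ in norm. This gives the third bound.

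If $P$ has nonnegative coefficients, then $L$ is increasing along each row and $\E H^2=I$. If $P=p_1(x)+p_2(y)$ as in the statement, a repetition in row $j$ requires $i<j<k$ and $p_1(i)-p_2(k)=p_1(j)-p_2(j)$. This is impossible when $p_1-p_2$ is constant. Otherwise each pair $(i,k)$ admits $O(1)$ values of $j$, and Lemma \ref{lem:level}, applied to $p_1(x)-p_2(y)$, leaves $\prec N^{3/2}$ triples. Thus $\|\E H^2-I\|_2\to0$.
\end{proof}

A symmetry of the pattern could split the spectrum into independent pieces. The next lemma rules this out. The norm in it is not always small: for Helson matrices $\cS$ has an eigenvalue near $1/2$.

\begin{lem}[Spectral Gap]\label{lem:gap}
As an operator on the Hilbert--Schmidt space, $\cS-\Pi$ has norm at most $2/3+o(1)$.
\end{lem}
\begin{proof}
Let $\mathcal A$ be the group of real affine maps of the plane that preserve $P$ and have diagonal or antidiagonal linear part. We first show that $\mathcal A$ has a fixed point. It contains no nontrivial translation, so its diagonal subgroup is abelian. Suppose that $(x+\beta,\psi(y))$ belongs to $\mathcal A$ with $\beta\ne0$. Then $\psi(y)=y_1+\gamma(y-y_1)$ for some $y_1$ and $\gamma$. Writing $P=\sum c_k(x)(y-y_1)^k$, we get $\gamma^kc_k(x+\beta)=c_k(x)$. Every $c_k$ is then constant, which is impossible. So the first components of the diagonal elements commute and none is a nontrivial translation; hence they have a common fixed point. The same holds for the second components. Thus $\mathcal A$ has an orbit of at most two points, and its midpoint $(x_0,y_0)$ is fixed.

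The matrix $N\cS$ is the adjacency matrix of the graph that joins $u=(i,k)$ to $v=(j,l)$ when $L(i,j)=L(k,l)$ is not exceptional. This graph has $\prec N^2$ edges, and its degrees are at most $\Delta N$. The edges with $i=k$ and $j=l$ account for $N\Pi$, up to an error of norm $O(1)$. We remove them. We also remove the edges for which one of $i,j,k,l,|i-j|,|k-l|$ is at most a large constant $i_0$. There are $\prec N^{3/2}$ of these, so their matrix has norm $\prec N^{3/4}$.

Split the other edges into four zones by the signs of $j-i$ and $l-k$. In each zone adjacency is given by a polynomial equation $\Phi(u,v)=0$ of bounded degree. Since $i_0$ is large, $\Phi(u,\cdot)$ and $\Phi(\cdot,v)$ do not vanish on any horizontal or vertical line. Call an edge \emph{rigid} if there are real lines $\Lambda\ni u$ and $\Lambda'\ni v$ such that $\Phi$ vanishes on $\Lambda\times\Lambda'$.

\emph{Edges that are not rigid.} The rows $u$ of degree at most $N^{3/4}$ form a matrix of norm $O(N^{7/8})$, and there are $\prec N^{5/4}$ other rows. By (BP), the edges for which $v$ lies on no real line in $\{\Phi(u,\cdot)=0\}$ have row sums $\prec N^{1/2}$, and hence norm $\prec N^{3/4}$. What remains is a sum of $O(1)$ matrices $M$, in each of which row $u$ is supported on a single line $\Lambda'_u\subset\{\Phi(u,\cdot)=0\}$. For a given line $\Lambda'$, the set of $u$ with $\Phi(u,\cdot)\equiv0$ on $\Lambda'$ consists of a curve of bounded degree and $O(1)$ points. A nonzero row $u$ with $\Lambda'_u=\Lambda'$ lies on no line in this set, since its edges are not rigid. By (BP) there are $\prec N^{1/2}$ such rows. Distinct lines share at most one point, so $MM^T$ has row sums $\prec N^{3/2}+N^{5/4}$. Hence $\|M\|\prec N^{3/4}$.

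\emph{Rigid edges.} For a rigid edge, the two lines define an element $g\ne1$ of $\mathcal A$ that carries the pair $\{i,j\}$ to the pair $\{k,l\}$, both listed in increasing order. It is diagonal exactly when $j-i$ and $l-k$ have the same sign. In the coordinates $\hat x=x-x_0$, $\hat y=y-y_0$, the map $g$ is linear with nonnegative entries, because the indices exceed $i_0$. It is not the swap of $\hat x$ and $\hat y$, which would force $|i-j|+|k-l|=2(y_0-x_0)$. Let $\mathcal A^+$ be the subgroup of $\mathcal A$ with nonnegative entries.

Suppose first that $\mathcal A^+$ has no nontrivial diagonal element. Then $g$ is unique and has the form $(\alpha\hat y,\hat x/\alpha)$ with $\alpha\ne1$. The rigid edges join two fixed lines, of slopes $\alpha$ and $1/\alpha$, whose common point has been removed. The neighbors of any $u$ thus lie on one line of positive slope different from 1.

Suppose instead that $\mathcal A^+$ has a nontrivial diagonal element. The exponents of the monomials of $P$ then lie on a ray, so $P=f(\hat x^a\hat y^b)$ with coprime $a,b\ge1$. Every element of $\mathcal A^+$ preserves $\hat x^a\hat y^b$, and antidiagonal elements exist only if $a=b=1$. The link $L_0$ of $\hat x^a\hat y^b$ is continuous and strictly increasing in each variable beyond $i_0$. So $i\ne k$, and the rigid neighbors of $u$ lie on the increasing curve $L_0(i,j)=L_0(k,l)$. In each zone that contains rigid neighbors, this curve is a segment. Its slope is not 1: for diagonal $g$ because $i\ne k$, and for antidiagonal $g$ because $g$ is not the swap.

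In both cases the rigid neighbors of $u$ lie on at most four segments of an increasing curve, none of slope 1. Between consecutive integer points of such a segment, $j+l$ increases by at least 3. So $u$ has at most $2N/3+O(1)$ rigid neighbors. The matrix of rigid edges is symmetric, and this bounds its norm.
\end{proof}

\section{Networks of Resolvents}\label{sec:net}
We condition on the finitely many exceptional variables, which we may assume to be $\prec1$. Then
\[
H=\sigma I+V+X,\qquad X:=N^{-1/2}\sum_a\xi_aA_a,
\]
where $\sigma$ and $V$ are deterministic, $\Tr V=0$, and $|\sigma|+\|V\|\prec N^{-1/2}$. Since $\Tr A_a\le C$, we have $\langle H\rangle-\sigma\prec N^{-1}$. \emph{Until \S\ref{sec:conv} we drop $\sigma I$ and write $H=V+X$.}

We treat two regimes together. In the \emph{bulk regime}, $J\subset\mathcal B$ is compact and $\ell=N^{-1}$. In the \emph{edge regime}, the rows are separated, $J=\{2\}$ and $\ell=N^{-2/3}$. Fix a small $\kappa>0$; in the bulk regime we require that the closed $4\kappa$-neighborhood of $J$ lie in $\mathcal B$. Put
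\[
\theta=N^{-1/4},\qquad\eta_0=N^{-1/150},\qquad t=N^{-1/400}.
\]

\subsection{The Network Inequality}
Take real tensors $T_1,\dots,T_q$ and a pairing of all their legs. Place a symmetric matrix on each pair, multiply the entries, and sum over all indices. We call the result a \emph{network} and the pairs its \emph{edges}. A \emph{loop} is an edge joining two legs of the same tensor. In a \emph{$\cD$-network}, each edge carries $I$ or $G(z)$ for some $z\in\cD$. Define
\[
\Xi_T(\cD):=\sup\{|\mathcal N|:\ \mathcal N\text{ is a $\cD$-network on two copies of }T\}.
\]
Call $\cD\subset\{|\im z|\ge N^{-2}\}$ \emph{upward closed} if it is invariant under conjugation and contains $x+\ii y'$ whenever it contains $x+\ii y$ and $0<y\le y'\le\kappa$.

\begin{lem}[Network Inequality]\label{lem:net}
Let $H$ be any real symmetric matrix and let $\cD$ be upward closed. Every $\cD$-network on $T_1,\dots,T_q$ is at most $(\log N)^C\prod_j\Xi_{T_j}(\cD)^{1/2}$ in absolute value, where $C$ depends on the number of edges. If one also allows edges $|G(z)|^{1/2}\Upsilon|G(z)|^{1/2}$ with $z\in\cD$, each such edge costs a factor $\|\Upsilon\|_2$.
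\end{lem}
\begin{proof}
On each resolvent edge that is not a loop, write $G=|G|^{1/2}U|G|^{1/2}$ with $U$ unitary. Let $\widehat T_j$ be $T_j$ with its loops summed and the adjacent factors $|G|^{1/2}$ applied to its other legs. Regard each $\Upsilon$ as an additional tensor. No loops are left. Merging two tensors at a time and using Cauchy--Schwarz bounds the network by $\prod\|\widehat T_j\|_2\prod\|\Upsilon\|_2$.

Now $\|\widehat T_j\|_2^2$ is a positive quadratic form in which the two copies of $T_j$ are joined by edges $|G(z)|$ or $I$. For $y>0$ we have the operator inequality
\[
|G(x\pm\ii y)|\le C\Big(I+\sum_{k\ge0,\ 2^ky\le\kappa}\im G(x+\ii2^ky)\Big),
\]
which one checks on each eigenvalue. Tensor products preserve the order of positive operators. So $\|\widehat T_j\|_2^2\le(\log N)^C\Xi_{T_j}(\cD)$.
\end{proof}

\subsection{Estimates Far from the Real Axis}
Let $\cU$ be the set of $z$ with $|\im z|\ge\eta_0$ that satisfy $\dist(\re z,J)\le4\kappa$ in the bulk regime, and $|\re z|\le20$ in the edge regime. On $\cU$,
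\begin{equation}\label{eq:stab}
|m|\le1-c\eta_0,\qquad\|(1-m^2K)^{-1}\|\le C.
\end{equation}
If the rows are separated, the second bound follows from Lemma \ref{lem:rows}. Otherwise it holds because $K$ is bounded with real spectrum, while $m^2$ either is small or has argument bounded away from $0$ and $\pi$.

\begin{prop}[Initial Estimate]\label{prop:init}
Let $T$ be a real tensor of order at most 4 with $\|T\|_*\prec1$. Then $\Xi_T(\cU)\prec1$, and $\sup_{\cU}|\langle G\rangle-m|\prec N^{-0.73}$. The same holds if the law of the $\xi_a$ depends on $N$, provided that it has mean 0, variance 1 and uniformly bounded moments.
\end{prop}

We prepare the proof with two lemmas. For $z_1,\dots,z_n\in\cU$ write $G_j=G(z_j)$, $m_j=m(z_j)$, $Q_j=G_j-m_jI$, and
\[
\Gamma_n:=\E\,[Q_1\otimes\dots\otimes Q_n].
\]
Let $G^{(a)}$ be the resolvent obtained by replacing $\xi_a$ with an independent copy, and use the same superscript for other functions of $H$. We use the moment form of the Efron--Stein inequality \cite{BBLM}:
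\begin{equation}\label{eq:ES}
\|Z-\E Z\|_{L^k}\le C_k\Big\|\Big(\sum_a|Z^{(a)}-Z|^2\Big)^{1/2}\Big\|_{L^k},\qquad k\ge2.
\end{equation}

\begin{lem}[Resampling]\label{lem:res}
For $z\in\cU$ we have $\|G^{(a)}-G\|_2\prec1$ and, simultaneously for all matrices $B$,
\[
\sum_a|\Tr B(G^{(a)}-G)|^2\prec\theta^2\eta_0^{-6}\|B\|_2^2.
\]
In particular, $\Tr B(G-\E G)\prec\theta\eta_0^{-3}\|B\|_2$ for deterministic $B$.
\end{lem}
\begin{proof}
Let $w_a\prec1$ be the change in $\xi_a$. Then
\[
G^{(a)}-G=-w_aN^{-1/2}GA_aG+w_a^2N^{-1}GA_aG^{(a)}A_aG,
\]
and the first bound follows from $r_a\prec N^{1/2}$. Put $B'=GBG$. The $A_a$ have disjoint supports, so $\sum_a|\Tr B'A_a|^2\le\max_ar_a\|B'\|_2^2$. Also $|\Tr B'A_aG^{(a)}A_a|^2\le r_a\eta_0^{-2}\|A_aB'\|_2^2$, and $\sum_a\|A_aB'\|_2^2\le\Delta N\|B'\|_2^2$. This proves the second bound, and \eqref{eq:ES} gives the third.
\end{proof}

Subscripts on $K$, $\cS$ and $\Pi$ indicate the legs on which they act. For $\mathbf k=(k_1,\dots,k_q)$ with sum $k$, put
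\[
C_{\mathbf k}:=N^{-k/2}\sum_aA_a^{k_1}\otimes\dots\otimes A_a^{k_q}.
\]

\begin{lem}[Recursion]\label{lem:rec}
Let $\cL=m_1^2K_1+\sum_{b=2}^{2n}m_1m_{\lceil b/2\rceil}\cS_{1b}$. For every tensor $T$ of order $2n$ with $\|T\|_2\le1$,
\[
((1-\cL)T,\Gamma_n)=\sum(T',\Gamma_{n'})+O(N^{-1}).
\]
The sum has $O_n(1)$ terms, and the spectral parameters of each $\Gamma_{n'}$ are among $z_1,\dots,z_n$. Each term is of one of two kinds:
\begin{itemize}
\item a \emph{small term}, for which $\|T'\|_2\prec\theta^{\max(n'-n,1)}$;
\item a \emph{source term}, for which $n'<n$ and $T'$ is a bounded multiple of $T$ contracted with all the legs of $V$, $K$, $C_{(3)}$ or $C_{(1,1)}$.
\end{itemize}
These four tensors have Hilbert--Schmidt norm $\prec1$.
\end{lem}
\begin{proof}
Insert $Q_1=-m_1(V+X+m_1)G_1$ into $(T,\Gamma_n)$. Since $G_1=m_1+Q_1$, the matrix $V$ gives a source term and a small term. To each variable in $X$ we apply the cumulant expansion
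\[
\E\,\xi f(\xi)=\sum_{k=2}^{k_0}\frac{c_k}{(k-1)!}\E f^{(k-1)}(\xi)+O(\sup|f^{(k_0)}|),
\]
where $c_k$ is the $k$th cumulant of $\xi$. Each derivative gains a factor $O(N^{-1/2}\eta_0^{-1})$, so the total remainder is $O(N^{-1})$ when $k_0$ is large in terms of $n$.

A term of order $k$ contains $k$ copies of $A_a$. They lie in a word $A_aG_1\cdots A_aG_1$ and in words $G_jA_a\cdots A_aG_j$, one for each differentiated factor $Q_j$ with $j\ge2$. Substitute $G_j=m_j+Q_j$ in these words. Choosing $m_j$ in the interior of a word merges two powers of $A_a$. Choosing $m_j$ at the end of a word joins a power of $A_a$ directly to $T$. If $q$ powers remain and $e$ ends are replaced by $m_j$, we obtain $(T',\Gamma_{n'})$, where
\[
n'=n+q-1-e
\]
and $T'$ is a bounded multiple of $T$ contracted with some $C_{\mathbf k}$ along $1+e$ legs. In particular $\|T'\|_2\le C\|C_{\mathbf k}\|_2$.

We have
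\[
\|C_{\mathbf k}\|_2^2=N^{-k}\sum_{a,b}\prod_i\Tr(A_a^{k_i}A_b^{k_i}),
\]
and each trace is nonnegative and $\prec N^{1/2}$. If some $k_i$ equals 1, then only $a=b$ contributes, and Lemma \ref{lem:level} gives $\|C_{\mathbf k}\|_2\prec N^{-(k-q)/2}\theta^{q-2}$. If all $k_i\ge2$, we sum one of the traces over $a$ and $b$, which gives $O(N^3)$. Then $\|C_{\mathbf k}\|_2^2\prec N^{3-k+(q-1)/2}$ with $k\ge2q$. It follows that $\|C_{\mathbf k}\|_2\prec\theta^{\max(q-1,1)}$, so the term is small, unless $\mathbf k$ is $(2)$, $(3)$ or $(1,\dots,1)$.

The matrix $C_{(3)}$ has operator norm $O(N^{-1/2})$. It gives a small term and a source term. The term with $C_{(2)}=I+K$ is $m_1^2(I+K)G_1$. Its identity part cancels $-m_1^2G_1$, and the rest gives the summand $m_1^2K_1$ of $\cL$ and a source term.

Finally let $\mathbf k=(1,\dots,1)$. Viewed as a map between one leg and all the others, $C_{\mathbf k}$ has norm
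\begin{equation}\label{eq:oneleg}
\Big\|N^{-k}\sum_ar_a^{k-1}A_a^2\Big\|^{1/2}\prec\theta^{k-1}.
\end{equation}
So the terms with $e=0$ are small. For $k\ge3$ and $e\ge1$ they are small because $\|C_{\mathbf k}\|_2\prec\theta^{k-2}$. Let $k=2$. The term with $e=2$ is small by \eqref{eq:oneleg}, and $e=3$ gives a source term. If $e=1$ and the two contracted legs belong to the same copy of $A_a$, the relevant operator norm is $\max_ar_a/N\prec\theta^2$, so the term is small. If they belong to different copies, we obtain exactly the summands $m_1m_{\lceil b/2\rceil}\cS_{1b}$ of $\cL$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:init}]
\emph{Step 1: inverting $1-\cL$.} Split each $\cS_{1b}$ as $\Pi_{1b}+(\cS-\Pi)_{1b}$, and write $\cL=\sum_\nu L_\nu$ for the resulting sum. By \eqref{eq:stab} and Lemma \ref{lem:gap}, $\|(1-L_\nu)^{-1}\|$ is at most $C/\eta_0$ for the summands containing $\Pi$ alone, and at most $C$ for the others.

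The operators $K$, $\Pi$ and $\cS-\Pi$ have Hilbert--Schmidt norm $\prec1$. By \eqref{eq:oneleg}, the last two have norm $\prec\theta$ as maps between one leg and three legs. Hence a product of two of these operators that share exactly one leg, not both equal to $K$, has norm $\prec\theta$. The same is true of $(\cS-\Pi)\Pi$ and of its transpose, since $(\cS-\Pi)[I]=K$. So $\|L_\mu L_\nu\|\prec\theta$ for $\mu\ne\nu$. With $U=1+\sum_\nu L_\nu(1-L_\nu)^{-1}$ we have
\begin{equation}\label{eq:inv}
(1-\cL)U=1-\sum_{\mu\ne\nu}L_\mu L_\nu(1-L_\nu)^{-1}.
\end{equation}
Therefore $\|(1-\cL)^{-1}\|\le C/\eta_0$.

\emph{Step 2: a Hilbert--Schmidt bound.} We show that for every $n$,
\begin{equation}\label{eq:HS}
\|\Gamma_n\|_2\prec\eta_0^{-n}.
\end{equation}
Put $\omega=N^{1/7}$, and call $z\in\cU$ good if $\|\E G(z)-m(z)I\|_2\le\omega$. Let $Q'_j$ be built from an independent copy of $H$. Then $\|\Gamma_n\|_2^2=\E\prod_j\Tr(Q_j\overline{Q'_j})$. Apply Lemma \ref{lem:res} first in $H$ and then in its copy. At a good point this gives
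\[
\Tr(Q_j\overline{Q'_j})\prec\theta\eta_0^{-4}\sqrt N+\omega^2\le2\omega^2 .
\]
So $\|\Gamma_n\|_2\prec\omega^n$ for all $n$ when the spectral parameters are good.

Suppose that $\|\Gamma_n\|_2\prec\eta_0^{-n}+\varepsilon\omega^n$ for all $n$ and all good parameters. Lemma \ref{lem:rec} and Step 1 give the same bound with $\varepsilon$ replaced by $\eta_0^{-1}\max(\theta\omega,\omega^{-1})\varepsilon\le N^{-1/10}\varepsilon$. Iterating proves \eqref{eq:HS} for good parameters. In particular, at a good point $\|\E G-mI\|_2\le\omega/2$. Points with very large imaginary part are good, so by continuity along vertical lines every point of $\cU$ is good.

Apply \eqref{eq:HS} to tensor powers of $T\otimes\overline T$ and use Markov's inequality. For every deterministic $T$ we obtain
\begin{equation}\label{eq:crude}
(T,Q_1\otimes\dots\otimes Q_n)\prec\eta_0^{-n}\|T\|_2 .
\end{equation}

\emph{Step 3: removing the loss.} Call a tensor $T$ \emph{balanced} if $\|T\|_2\prec1$ and $\|\Pi_{bc}T\|_2\prec\theta$ for all pairs of legs. We claim that $(T,\Gamma_n)\prec1$ for balanced $T$ and $n\le4$.

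Define $U^\circ$ like $U$, omitting the summands containing $\Pi$ alone, and put $\widetilde T=U^\circ T$. For each remaining $L_\nu$, the operator $\Pi_{bc}$ either commutes with $L_\nu$ or satisfies $\|\Pi_{bc}L_\nu\|\prec\theta$. So $\widetilde T$ is balanced. By the computation \eqref{eq:inv}, it follows that $\|(1-\cL)\widetilde T-T\|_2\prec\theta$. Apply Lemma \ref{lem:rec} to $\widetilde T$. By \eqref{eq:HS}, this error and the small terms contribute $\prec\theta\eta_0^{-5}\le1$. The source terms involve balanced tensors of lower order. The claim follows by induction on $n$.

Next let $Z=(T,Q_1\otimes\dots\otimes Q_n)$ with $T$ balanced and $n\le4$. Then
\[
Z^{(a)}-Z=\sum_{\emptyset\ne S\subset\{1,\dots,n\}}\Big(T_S,\bigotimes_{j\in S}(G_j^{(a)}-G_j)\Big),
\]
where $T_S$ is $T$ contracted with the $Q_j$ for $j\notin S$. Applying \eqref{eq:crude} to each entry gives $\|T_S\|_2\prec\eta_0^{-3}$. We remove all but one of the differences by Cauchy--Schwarz and apply Lemma \ref{lem:res} to the last one. This gives $\sum_a|Z^{(a)}-Z|^2\prec\theta^2\eta_0^{-12}\le1$. By \eqref{eq:ES} and the claim, $Z\prec1$.

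Now take $T$ as in the proposition, and substitute $G=m+Q$ in a network on two copies of $T$. We get $O(1)$ quantities like $Z$, whose tensors are partial traces of $T\otimes T$. They are balanced, because $\|\Pi_{bc}T''\|_2\le N^{-1/2}\|T''\|_*$ for any tensor $T''$. A net of polynomial size in the spectral parameters now gives $\Xi_T(\cU)\prec1$.

\emph{Step 4: the trace.} Use Lemma \ref{lem:rec} with $n=1$ and $T=I/\sqrt N$. Here $\cL T=m^2T+2m^2K/\sqrt N$. The source terms are bounded multiples of $N^{-1/2}\Tr V$, $N^{-1/2}\Tr K$ and $N^{-1/2}\Tr C_{(3)}$. They are $\prec N^{-1/2}$ by Lemmas \ref{lem:tri} and \ref{lem:rows}. Hence $(1-m^2)\sqrt N\,\E\langle Q\rangle\prec\theta\eta_0^{-2}$. Together with \eqref{eq:stab} and Lemma \ref{lem:res}, this gives $\langle Q\rangle\prec N^{-3/4}\eta_0^{-3}=N^{-0.73}$.
\end{proof}

\section{Adding a Gaussian Component}\label{sec:zig}
For $0\le s\le t$, let $\beta_a^s$ be independent multipliers taking the values $1,0,2$ with probabilities $1-2s$, $7s/4$, $s/4$. Their second moment is $1-s$ and their third moment is 1. With $W$ independent of everything else, put
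\begin{equation}\label{eq:Hs}
H_s:=V+N^{-1/2}\sum_a\beta_a^s\xi_aA_a+\sqrt s\,W,\qquad Y:=H_t-\sqrt t\,W .
\end{equation}
Thus $H_0=H$, and $Y/\sqrt{1-t}$ satisfies the hypotheses of Proposition \ref{prop:init}. In this section $T$ is a real tensor of order at most 4 with $\|T\|_*\prec1$.

\subsection{The Initial Data}
Let $m_0(\zeta)=\langle(Y-\zeta)^{-1}\rangle$. Let $\widetilde m$ be the Stieltjes transform of the semicircle law on $[-e_t,e_t]$, where $e_t=2\sqrt{1-t}$.

\begin{lem}[No Outliers]\label{lem:out}
In the edge regime, the event $\|Y\|\le e_t+N^{-1/9}$ is overwhelming.
\end{lem}
\begin{proof}
We use the following result of \cite[\S2.3]{BvH}. Let $X$ be a sum of independent centered symmetric $N\times N$ matrices, each of norm at most $r$. Suppose that $\|\E X^2\|\le C$ and that the covariance matrix of the entries has norm $v^2$. Then, with probability at least $1-2Ne^{-u}$,
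\[
\lambda_{\max}(X)\le\lambda_{\rm free}+C\big(v^{1/2}(\log N)^{3/4}+vu^{1/2}+r^{1/3}u^{2/3}+ru\big).
\]
By Lehner's formula \cite{Leh,BBvH}, $\lambda_{\rm free}=\inf_{Z>0}\lambda_{\max}(Z^{-1}+\E XZX)$.

Apply this to $X=(Y-V)/\sqrt{1-t}$, with the variables truncated at $N^\epsilon$ and recentered. This changes their mean and variance by $O(N^{-M})$ for every $M$. We have $v\prec\theta$ and $r\le CN^{\epsilon-1/2}$, and we take $u=(\log N)^2$. The matrix $Z=(I-K)^{-1}$ is positive, with $\|Z-I\|_2\le C$, by Lemma \ref{lem:rows}. It satisfies $Z^{-1}+\cS[Z]=2I+\cS[Z-I]$, and $\|\cS[Z-I]\|\prec\theta$ by \eqref{eq:oneleg}. Hence $(\lambda_{\max}(X)-2)_+\prec N^{-1/8}$. The same argument applies to $-X$.
\end{proof}

Put $\Psi(\zeta)=\im m_0(\zeta)/\im\zeta=\langle|Y-\zeta|^{-2}\rangle$, and
\[
\mathcal Z:=\{\zeta:\ \dist(\re\zeta,J)\le2\kappa,\ 0<|\im\zeta|\le2\kappa,\ \Psi(\zeta)\le2/t\}.
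\]

\begin{lem}[Initial Data]\label{lem:data}
For the matrix $Y$ we have $\Xi_T(\mathcal Z)\prec1$. With overwhelming probability, $|m_0-\widetilde m|\le N^{-0.7}$ on $\mathcal Z$ and on $\sqrt{1-t}\,\cU$. In the edge regime this also holds at all $|\zeta|\le10$ with $\dist(\zeta,[-e_t,e_t])\ge ct^2$, for any fixed $c>0$.
\end{lem}
\begin{proof}
On $\sqrt{1-t}\,\cU$ both estimates follow from Proposition \ref{prop:init}. Suppose that $\zeta=x+\ii y\in\mathcal Z$ with $|y|<\eta_0$. Then
\[
2/t\ge\Psi(x+\ii\eta_0)\ge c\big(\dist(x,[-e_t,e_t])+\eta_0\big)^{-1/2}.
\]
Since $\eta_0\ll t^2$, this forces $\dist(x,[-e_t,e_t])\ge c't^2$. That cannot happen in the bulk regime.

In the edge regime, draw a circle of radius $c't^2/2$ about such a point $\zeta$. By Lemma \ref{lem:out}, each of the functions under study is analytic inside the circle and bounded there by $N^C$. The desired bound is known on all but a fraction $O(\eta_0/t^2)$ of the circle. The logarithm of the modulus is subharmonic, so the bound holds at the center up to a factor $N^{O(\eta_0/t^2)}=1+o(1)$. For networks we apply this to one spectral parameter at a time.
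\end{proof}

Let $m_s$ be the Stieltjes transform of the free convolution of the spectral measure of $Y$ with the semicircle law of variance $s$. For $\im z>0$, it is the unique solution of $m_s(z)=m_0(z+sm_s(z))$ with positive imaginary part \cite{Bi}. At $\zeta=z+sm_s(z)$ we have
\begin{equation}\label{eq:psi}
\Psi(\zeta)^{-1}=s+\im z/\im m_s(z),\qquad|m_s(z)|^2\le\Psi(\zeta)\le1/s.
\end{equation}
If $\re z\in J$ and $0<\im z\le\kappa$, then $z+tm_t(z)\in\mathcal Z$. Lemma \ref{lem:data} and the quadratic equation for $\widetilde m$ give $m_t^2+zm_t+1=O(N^{-0.7})$. The roots of the unperturbed equation are $m$ and $1/m$, and $|m_t-1/m|\ge\im m$. Therefore
\begin{equation}\label{eq:mt}
|m_t(z)-m(z)|\le CN^{-0.7}/\im m(z).
\end{equation}
The right side is $o(\im m(z))$ in the bulk regime, and also in the edge regime when $\im z\ge\ell$.

\subsection{Flowing to the Real Axis}
Fix a small $\delta>0$, and put
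\[
\eta:=N^\delta\ell,\qquad\cD:=\{x+\ii y:\ x\in J,\ \eta\le|y|\le\kappa\}.
\]

\begin{prop}[Networks for $H_t$]\label{prop:zig}
For the matrix $H_t$ we have $\Xi_T(\cD)\prec1$. Moreover, $N\eta\im\langle G(E+\ii\eta)\rangle\prec N^{2\delta}$ for $E\in J$.
\end{prop}
\begin{proof}
We use the method of characteristics, as in \cite{HL,CEH}. Condition on $Y$. Let $B_s$ be a symmetric matrix Brownian motion with $B_s$ distributed as $\sqrt sW$, and let $G_s$ be the resolvent of $Y+B_s$. For $1\le\varrho\le2$ and $s\le t$, let $\cD_\varrho(s)$ be the set of nonreal $z$ such that
\begin{gather*}
\dist(\re z,J)\le\varrho\kappa,\qquad|\im z|\le\varrho\kappa,\\
\frac{\im z}{\im m_s(z)}\ge\frac{t-s}\varrho,\qquad N\im z\,\im m_s(z)\ge\frac{N^{\delta/2}}\varrho .
\end{gather*}
The left sides of the last two inequalities increase with $|\im z|$. By \eqref{eq:psi}, $|m_s|^2\le2/t$ on these sets, and so $|\im z|\ge N^{-2}$. Thus the sets are upward closed. We have $\cD_2(0)\subset\mathcal Z$, and $\cD\subset\cD_1(t)$ by \eqref{eq:mt}.

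Given $z\in\cD_\varrho(s)$, put $z_u=z+(s-u)m_s(z)$ for $0\le u\le s$, and let $\eta_u=|\im z_u|$. Then $m_u(z_u)=m_s(z)$, and $z_u\in\cD_{\varrho+o(1)}(u)$ by \eqref{eq:psi}. With $b=|\im m_s(z)|$, we have
\begin{equation}\label{eq:int}
\int_0^s\frac{du}{N\eta_u^2}\le\frac1{N\eta_sb}\le2N^{-\delta/2}.
\end{equation}
Write $G=G_u(z_u)$ and $g_u=\langle G\rangle-m_s(z)$. It\^o's formula gives
\begin{equation}\label{eq:ito}
dG=-G\,dB_u\,G+\big(g_uG^2+N^{-1}G^3\big)\,du .
\end{equation}

\emph{The trace.} We have $g_0=0$. Stop the process when $|g_u|$ reaches $N^{\delta/4}/(N\eta_u)$, a quantity that is at most $2N^{-\delta/4}b$. Before this time,
\[
|\langle G^2\rangle|\le(1+2N^{-\delta/4})\frac b{\eta_u},\qquad\frac{|\langle G^3\rangle|}N\le\frac{Cb}{N\eta_u^2},
\]
and the martingale part of $g_u$ has quadratic variation at rate at most $Cb/(N^2\eta_u^3)$. Since $d\eta_u=-b\,du$, the martingale and the integral of the $G^3$ term are $\prec1/(N\eta_u)$. The Gronwall factor from time $v$ to time $u$ is at most $C\eta_v/\eta_u$. Hence
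\begin{equation}\label{eq:g}
g_u\prec1/(N\eta_u),
\end{equation}
and with overwhelming probability the process is never stopped. Together with \eqref{eq:mt}, this proves the second assertion.

\emph{Networks.} Let $\Xi(\varrho)$ be the supremum over $s\le t$ of $\Xi_T(\cD_\varrho(s))$ for the matrix $Y+B_s$. Fix $\varrho<\varrho'\le2$, and suppose that $\Xi(\varrho')\prec\Phi$ for a deterministic $\Phi\in[1,N^C]$.

By Harnack's inequality, for a small constant $c$ the disc of radius $2c\eta_u$ about $z_u$ lies in $\cD_{\varrho'}(u)$. For points $z_u,z'_u$ on two characteristics, it follows that
\[
G_u(z_u)G_u(z'_u)=\int G_u(\zeta)\,d\mu(\zeta),
\]
where $\mu$ is a complex measure on $\cD_{\varrho'}(u)$ of total variation at most $C/\min(\eta_u,\eta'_u)$. Indeed, we use the resolvent identity if $|z_u-z'_u|\ge c\min(\eta_u,\eta'_u)$, and Cauchy's formula otherwise. Likewise $G^3$ is such an integral, with total variation at most $C/\eta_u^2$.

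Take a $\cD_\varrho(s)$-network on two copies of $T$, and let $\mathcal N_u$ be its value at time $u$ when every spectral parameter moves along its characteristic. Lemma \ref{lem:data} gives $\mathcal N_0\prec1$. The covariation of two edges is
\[
d[G_{ij},G'_{kl}]=N^{-1}\big((GG')_{ik}(GG')_{jl}+(GG')_{il}(GG')_{jk}\big)\,du .
\]
Put $h_u=\sum1/(N\eta_u^2)$, summed over the resolvent edges. By \eqref{eq:ito} and \eqref{eq:g}, the drift of $\mathcal N_u$ is a combination of $\cD_{\varrho'}(u)$-networks on two copies of $T$, with total weight $\prec h_u$. The rate of its quadratic variation is a combination of such networks on four copies of $T$, with total weight $O(h_u)$. By Lemma \ref{lem:net}, this rate is $\prec h_u\Phi^2$. Now \eqref{eq:int} and the Burkholder--Davis--Gundy inequality give $\mathcal N_s\prec1+N^{-\delta/4}\Phi$.

The networks are Lipschitz in the spectral parameters and, with overwhelming probability, H\"older continuous in $s$, with constants $N^C$. Using a net in a slightly larger domain, we obtain $\Xi(\varrho)\prec1+N^{-\delta/4}\Phi$. Starting from the trivial bound $\Xi(2)\le N^C$, finitely many such steps give $\Xi(1)\prec1$.
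\end{proof}

\section{Removing the Gaussian Component}\label{sec:zag}
The argument of this section is a self-consistent comparison in the spirit of \cite{KY}, with third moments matched as in \cite{TV} and a smoothed maximum as in \cite{LLM}. Let $C_W$ be the covariance tensor of $W$, and put $D=C_{(1,1)}-C_W$. Then
\begin{equation}\label{eq:D}
\|D\|_*\prec1,\qquad\|A_a\|_*\le Cr_a^{1/2}.
\end{equation}
The second bound follows from $\Tr A_a\le C$. For the first, Lemma \ref{lem:level} gives $\|D\|_2\prec1$. The single traces of $D$ are $K-I/N$ and $N^{-1}\sum_a(\Tr A_a)A_a-2I/N$. Both have bounded Hilbert--Schmidt norm and bounded trace, by Lemmas \ref{lem:level} and \ref{lem:rows}.

Let $H_s^{a,x}$ be $H_s$ with $\beta_a^s\xi_a$ replaced by $x$, and let $\partial_a$ be the derivative in the direction $A_a$.

\begin{lem}[Interpolation]\label{lem:int}
Let $F$ be a smooth function of a symmetric matrix whose derivatives of order at most 4 are bounded by $N^C$. For every $M$,
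\[
\Big|\frac d{ds}\E F(H_s)\Big|\le\big|\E(D,\nabla^2F(H_s))\big|+\frac C{N^2}\sum_a\E\sup_{|x|\le N^{1/10}}|\partial_a^4F(H_s^{a,x})|+O(N^{-M}).
\]
\end{lem}
\begin{proof}
The law of $\beta_a^s\xi_a$ is affine in $s$. Its derivative $\nu$ is a signed measure whose moments of orders $0,1,2,3$ are $0,0,-1,0$. Thus
\[
\frac d{ds}\E F(H_s)=\sum_a\int\E F(H_s^{a,x})\,d\nu(x)+\frac12\E(C_W,\nabla^2F(H_s)).
\]
By Taylor's formula, the $a$th summand equals $-\frac1{2N}\E\partial_a^2F(H_s^{a,0})$, up to the stated fourth-order error. Since $\beta_a^s\xi_a$ is centered, a second Taylor expansion replaces $H_s^{a,0}$ by $H_s$ at the same cost. Values $|x|>N^{1/10}$ contribute $O(N^{-M})$, because all moments are finite. The second-order terms add up to $-\frac12\E(D,\nabla^2F)$.
\end{proof}

Fix $E\in J$ and a real tensor $T_0$ of order at most 4 with $\|T_0\|_*\prec1$. Let $\mathcal T$ consist of $T_0$, $D$, and the matrices $r_a^{-1/2}A_a$ with $r_a>0$. List as $x_1,x_2,\dots$ the real and imaginary parts of all networks on two copies of a tensor in $\mathcal T$, with spectral parameters in a net of $\cD$ of mesh $N^{-20}$. Add to this list
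\[
x_0:=N^{-2\delta}\log\left|\frac{\det(H-E-2\ii\eta)}{\det(H-E-\ii\eta)}\right|,
\]
which is comparable to $N^{-2\delta}\eta^2\|G(E+\ii\eta)\|_2^2$. Define a function of the matrix $H$ by
\[
\Theta:=\log\sum_\alpha2\cosh x_\alpha .
\]
The list has polynomial length, so $\max|x_\alpha|\le\Theta\le\max|x_\alpha|+C\log N$. Hence
\begin{equation}\label{eq:theta}
\max_{T\in\mathcal T}\Xi_T(\cD)\le C\Theta,\qquad\eta^2\|G(E+\ii\eta)\|_2^2\le CN^{2\delta}\Theta .
\end{equation}
For each $j\ge1$, the absolute values of the $j$th partial derivatives of $\Theta$ with respect to the $x_\alpha$ have sum at most $C_j$.

\begin{prop}[Networks for $H$]\label{prop:zag}
Uniformly in $s\le t$ and $a$, we have $\Theta(H_s)\prec1$ and $\sup_{|x|\le N^{1/10}}\Theta(H_s^{a,x})\prec1$.
\end{prop}
\begin{proof}
Differentiating an edge $G$ in a direction $B$ replaces it with $-GBG$. So derivatives of the $x_\alpha$, and products of such derivatives, become $\cD$-networks on tensors of $\mathcal T$ when they are contracted with $D$ or with copies of $r_a^{-1/2}A_a$. This includes $x_0$, whose first derivative is $N^{-2\delta}\re\Tr B(G(E+2\ii\eta)-G(E+\ii\eta))$. By Lemma \ref{lem:net} and \eqref{eq:theta},
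\[
|\partial_a\Theta|\le(\log N)^C\Theta^{3/2}r_a^{1/2}.
\]
Let $\Lambda=N^\epsilon$ with $0<\epsilon<1/4000$, and recall that $(r_a/N)^{1/2}\prec\theta$. It follows that if $\Theta(H_s^{a,x})\le2\Lambda$ for one $|x|\le N^{1/10}$, then $\Theta(H_s^{a,x})$ varies by $o(1)$ over all $|x|\le N^{1/10}$. So it is enough to prove the first assertion.

Choose a smooth nondecreasing $\chi$ that vanishes on $(-\infty,0]$ and equals 1 on $[1,\infty)$. Put
\[
F_j=\chi(\Theta-\Lambda-2j),\qquad p_j=\sup_{s\le t}\E F_j(H_s).
\]
The derivatives of $F_j$ vanish unless $0\le\Theta-\Lambda-2j\le1$. In that range, the chain rule and Lemma \ref{lem:net} give
\[
|(D,\nabla^2F_j)|\le\Lambda^7,\qquad|\partial_a^4F_j|\le\Lambda^7r_a^2,
\]
since the networks that occur have at most twelve tensors. If some $H_s^{a,x}$ with $|x|\le N^{1/10}$ lies in that range and $|\beta_a^s\xi_a|\le N^{1/10}$, then $F_{j-1}(H_s)=1$ by the first paragraph. Finally, $\E F_j(H_t)=O(N^{-M})$ by Proposition \ref{prop:zig} and \eqref{eq:D}. Lemma \ref{lem:int} and the bound $\sum_ar_a^2\prec N^2$ now give
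\[
p_j\le Ct\Lambda^8p_{j-1}+O(N^{-M})\le CN^{-1/2000}p_{j-1}+O(N^{-M}).
\]
For large fixed $j$ we conclude that $p_j=O(N^{-M})$.
\end{proof}

\begin{prop}[Comparison of Local Statistics]\label{prop:comp}
Let $g_1,\dots,g_k$ be smooth functions with compactly supported derivatives. Put $f_j(x)=g_j((x-E)/\ell)$ and
\[
F(H)=\Phi(\Tr f_1(H),\dots,\Tr f_k(H)).
\]
Assume either that $\Phi$ is smooth and bounded with bounded derivatives, or that $\Phi$ is a polynomial and the $g_j$ have compact support. Then $\E F(H)-\E F(H_t)\to0$, uniformly in $E\in J$.
\end{prop}
\begin{proof}
The derivative of $\Tr f_j(H)$ in the direction $B$ is $\Tr Bf_j'(H)$. We apply the Helffer--Sj\"ostrand formula with an almost analytic extension of high order. It gives $f_j'(H)=\int G(z')\,d\nu_j(z')$, where $\nu_j$ is supported in $|z'-E|\le C\ell$ and
\[
\int(\ell/|\im z'|)^{8}\,d|\nu_j|(z')\le C.
\]
Put $z=E+\ii\eta$. For such $z'$, the resolvent identity gives
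\[
G(z')=G(z)+|G(z)|^{1/2}\,\Upsilon\,|G(z)|^{1/2},
\]
where, by \eqref{eq:theta},
\[
\|\Upsilon\|_2=|z'-z|\,\|G(z')\|_2\le\frac{C\eta^2}{|\im z'|}\|G(z)\|_2\le CN^{2\delta}\Theta^{1/2}\frac\ell{|\im z'|}.
\]
If $g_j$ has compact support, then also $|\Tr f_j(H)|\le CN^{2\delta}\Theta$. Lemma \ref{lem:net} therefore gives
\[
|(D,\nabla^2F)|\le(N^\delta\Theta)^C,\qquad|\partial_a^4F|\le(N^\delta\Theta)^Cr_a^2,
\]
with $C$ independent of $\delta$. By Lemma \ref{lem:int} and Proposition \ref{prop:zag}, $|\E F(H)-\E F(H_t)|\prec tN^{C\delta}$. Since $F$ does not depend on $\delta$, we may choose $\delta$ so small that this tends to zero.
\end{proof}

\section{Convergence}\label{sec:conv}
We now restore the shift $\sigma\prec N^{-1/2}$. All the bulk estimates are uniform on compact subsets of $\mathcal B$, so there the shift is absorbed by enlarging $J$ slightly and replacing $E$ with $E-\sigma$. The estimates are also uniform in the exceptional variables on an overwhelming event, which allows us to remove the conditioning.

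\subsection{Bulk Statistics}
We use the following theorem of Landon, Sosoe and Yau \cite[Theorem 2.2]{LSY}. Let $Y$ be deterministic with $\|Y\|\le N^C$. Suppose that $c\le\im m_0(x+\ii y)\le C$ for $|x-E|\le R$ and $\eta_0\le y\le10$. Suppose also that $\eta_0\ge N^{\epsilon-1}$, $R\le N^{-\epsilon}$ and $N^\epsilon\eta_0\le t\le N^{-\epsilon}R^2$ for some $\epsilon>0$. Then the correlation sums of $Y+\sqrt tW$ at $E$, scaled by the density $\pi^{-1}\im m_t(E+\ii0)$, differ from those of the GOE by $o(1)$ for all smooth compactly supported test functions.

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
By Lemma \ref{lem:data}, these hypotheses hold with overwhelming probability for $R=N^{-1/1000}$. By \eqref{eq:mt}, the density is $\rho(E)+o(1)$. So $H_t$ has the GOE limit. If $O$ is a product of smooth functions of one variable, then by inclusion and exclusion the correlation sum is a polynomial in linear statistics. Proposition \ref{prop:comp} transfers the limit to $H$. Approximating a general $O$ by sums of such products proves (1).

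For (2), put $y_i=NF_{\rm sc}(\lambda_i)$. By (1), for each $u\in(0,1)\setminus\{1/2\}$ the point process $\{y_i-Nu\}$ converges in distribution to the GOE bulk process. That process is stationary and ergodic with intensity one, and its spacing law $\mu$ is the Gaudin--Mehta law. For a nonnegative $\phi\in C_c([0,\infty))$, let
\[
S=\frac1N\sum_{i<N}\phi(y_{i+1}-y_i),\qquad S_M(u)=\frac1M\sum_{i<N:\ 0\le y_i-Nu\le M}\phi(y_{i+1}-y_i).
\]
Then $S\ge\int_0^1S_M(u)\,du$, so
\[
\E(\mu(\phi)-S)_+\le\int_0^1\E(\mu(\phi)-S_M(u))_+\,du .
\]
Let $N\to\infty$ and then $M\to\infty$. The right side tends to zero by bounded convergence and the ergodic theorem. The empirical measures have mass at most one and $\mu$ has mass one, so these lower bounds imply weak convergence in probability.
\end{proof}

\subsection{Edge Statistics}
We use the following theorem of Landon and Yau \cite[Theorem 2.2]{LY}, stated for a right edge. Let $Y$ be deterministic, with $\|Y\|\le N^C$ and no eigenvalue above $e+\eta_0$, where $N^{-2/3}\le\eta_0$. For $|x|\le1$ and $\eta_0\le y\le10$, suppose that $\im m_0(e+x+\ii y)$ is comparable to $\sqrt{|x|+y}$ when $x\le0$, and to $y/\sqrt{x+y}$ when $x\ge0$. Let $N^\epsilon\sqrt{\eta_0}\le t\le N^{-\epsilon}$. Let $\zeta_+>\lambda_{\max}(Y)$ solve $tm_0'(\zeta_+)=1$, and put
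\[
E_+=\zeta_+-tm_0(\zeta_+),\qquad\gamma=\big(t^3|m_0''(\zeta_+)|/2\big)^{-1/3}.
\]
Then the $k$ largest eigenvalues of $Y+\sqrt tW$, rescaled by $\lambda\mapsto\gamma N^{2/3}(\lambda-E_+)$, have the GOE limit.

\begin{proof}[Proof of Theorem \ref{thm:edge}]
By Lemmas \ref{lem:out} and \ref{lem:data}, these hypotheses hold with overwhelming probability for $e=e_t$. If $m_0$ were equal to $\widetilde m$, we would have $\zeta_+=2-t$, $E_+=2$ and $\gamma=1$. The point $2-t$ lies at distance at least $t^2/4$ from $[-e_t,e_t]$. So $|m_0-\widetilde m|\le N^{-0.7}$ on the disc of radius $t^2/8$ about it. Cauchy's estimates then give $E_+=2+O(N^{-0.7})$ and $\gamma=1+o(1)$. Thus $H_t$ has the GOE limit at the edge 2.

Let $g_j$ increase smoothly from 0 at $s_j$ to 1 at $s_j+\epsilon$. With $\chi$ as in \S\ref{sec:zag}, put
\[
F=\prod_{j\le k}\big(1-\chi(\Tr f_j(H)-j+1)\big).
\]
This function is at least the indicator of the event that $N^{2/3}(\lambda_{N+1-j}-2)\le s_j$ for all $j\le k$. It is at most the indicator of the same event with $s_j+\epsilon$ in place of $s_j$. Proposition \ref{prop:comp} and continuity of the limiting distribution function give the GOE limit for $V+X$. Since $\langle H\rangle-\sigma\prec N^{-1}$, the first assertion follows.

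If $P(x,x)$ is nonconstant, then each variable occurs $O(1)$ times on the diagonal, and $\langle H\rangle\prec N^{-1}$. If it is constant, then $\sqrt N\langle H\rangle=\xi_{P(1,1)}$ has distribution $p$. This proves the remaining assertions.
\end{proof}

\subsection{Eigenvectors}
\begin{proof}[Proof of Theorem \ref{thm:vec}]
Take $T_0=v$, or take $T_0$ to be $B-\langle B\rangle I$ divided by its Hilbert--Schmidt norm. In both cases $\|T_0\|_*=1$, so $\Xi_{T_0}(\cD)\prec1$ by Proposition \ref{prop:zag}. Write $R_i=\im G(\lambda_i+\ii\eta)$, so that $u_iu_i^T\le\eta R_i$. For $\lambda_i,\lambda_j\in J$ we obtain, in the two cases respectively,
\[
(v\cdot u_i)^2\le\eta\,v\cdot R_iv\prec\eta,\qquad(u_i\cdot T_0u_j)^2\le\eta^2\Tr(R_iT_0R_jT_0^T)\prec\eta^2 .
\]
Here $\eta=N^{\delta-1}$ and $\delta>0$ is arbitrary.
\end{proof}

\section{Future Work: Linear Links and Outliers}\label{sec:future}
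Our methods say nothing about the links $\alpha i\pm\beta j$ of \cite{SMTW}. For these $\sum_ar_a^2$ has order $N^3$, so the bound \eqref{eq:D} fails. It would be interesting to know whether their spacings follow the GOE law when $\alpha\ne\beta$.

For admissible $P$ whose rows are not separated, the edge remains open. The factor $(1-m^2K)^{-1}$ suggests that each eigenvalue $\mu>1$ of $K$ produces outliers near $\pm(\sqrt\mu+1/\sqrt\mu)$. The critical value $\mu=1$ occurs when two rows coincide, and it may lead to a different edge law.

\begin{thebibliography}{FMPW}
\bibitem[AEK]{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger, \emph{Stability of the matrix Dyson equation and random matrices with correlations}, Probab. Theory Related Fields \textbf{173} (2019).
\bibitem[AEKS]{AEKS} J. Alt, L. Erd\H os, T. Kr\"uger and D. Schr\"oder, \emph{Correlated random matrices: band rigidity and edge universality}, Ann. Probab. \textbf{48} (2020).
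\bibitem[BBvH]{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234} (2023).
\bibitem[Bi]{Bi} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46} (1997).
\bibitem[BDN]{BDN} A. Bodin, P. D\`ebes and S. Najib, \emph{Indecomposable polynomials and their spectrum}, Acta Arith. \textbf{139} (2009).
\bibitem[BP]{BP} E. Bombieri and J. Pila, \emph{The number of integral points on arcs and ovals}, Duke Math. J. \textbf{59} (1989).
\bibitem[BBLM]{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, \emph{Moment inequalities for functions of independent random variables}, Ann. Probab. \textbf{33} (2005).
\bibitem[BvH]{BvH} T. Brailovskaya and R. van Handel, \emph{Universality and sharp matrix concentration inequalities}, arXiv:2201.05142.
\bibitem[BDJ]{BDJ} W. Bryc, A. Dembo and T. Jiang, \emph{Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. \textbf{34} (2006).
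\bibitem[Che]{Che} Z. Che, \emph{Universality of random matrices with correlated entries}, arXiv:1604.05709.
\bibitem[CEH]{CEH} G. Cipolloni, L. Erd\H os and J. Henheik, \emph{Eigenstate thermalisation at the edge for Wigner matrices}, arXiv:2309.05488.
\bibitem[CES]{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, \emph{Eigenstate thermalization hypothesis for Wigner matrices}, Comm. Math. Phys. \textbf{388} (2021).
\bibitem[EHR]{EHR} L. Erd\H os, J. Henheik and V. Riabov, \emph{Cusp universality for correlated random matrices}, arXiv:2410.06813.
\bibitem[EKS]{EKS} L. Erd\H os, T. Kr\"uger and D. Schr\"oder, \emph{Random matrices with slow correlation decay}, arXiv:1705.10661.
\bibitem[EY]{EY} L. Erd\H os and H.-T. Yau, \emph{A Dynamical Approach to Random Matrix Theory}, Courant Lecture Notes \textbf{28}, AMS, 2017.
\bibitem[FMPW]{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang, \emph{Anisotropic local law for non-separable sample covariance matrices}, arXiv:2602.17960.
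\bibitem[HM]{HM} C. Hammond and S. J. Miller, \emph{Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices}, J. Theoret. Probab. \textbf{18} (2005).
\bibitem[HL]{HL} J. Huang and B. Landon, \emph{Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials}, Probab. Theory Related Fields \textbf{175} (2019).
\bibitem[KY]{KY} A. Knowles and J. Yin, \emph{Anisotropic local laws for random matrices}, Probab. Theory Related Fields \textbf{169} (2017).
\bibitem[LLM]{LLM} B. Landon, P. Lopatto and J. Marcinek, \emph{Comparison theorem for some extremal eigenvalue statistics}, Ann. Probab. \textbf{48} (2020).
\bibitem[LSY]{LSY} B. Landon, P. Sosoe and H.-T. Yau, \emph{Fixed energy universality of Dyson Brownian motion}, arXiv:1609.09011.
\bibitem[LY]{LY} B. Landon and H.-T. Yau, \emph{Edge statistics of Dyson Brownian motion}, arXiv:1712.03881.
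\bibitem[Leh]{Leh} F. Lehner, \emph{Computing norms of free operators with matrix coefficients}, Amer. J. Math. \textbf{121} (1999).
\bibitem[QZ]{QZ} Y. Qiu and G. Zhen, \emph{Spectral measure of large random Helson matrices}, arXiv:2405.18796.
\bibitem[SS]{SS} J. Schenker and H. Schulz-Baldes, \emph{Semicircle law and freeness for random matrices with symmetries or correlations}, arXiv:math-ph/0505003.
\bibitem[SMTW]{SMTW} K. Swanson, S. J. Miller, K. Tor and K. Winsor, \emph{Limiting spectral measures for random matrix ensembles with a polynomial link function}, arXiv:1411.3442.
\bibitem[TV]{TV} T. Tao and V. Vu, \emph{Random matrices: universality of local eigenvalue statistics}, Acta Math. \textbf{206} (2011).
\bibitem[VW]{VW} R. C. Vaughan and T. D. Wooley, \emph{Further improvements in Waring's problem}, Acta Math. \textbf{174} (1995).
\bibitem[Ver]{Ver} F. Vermeulen, \emph{Dimension growth for affine varieties}, arXiv:2311.05433.
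\end{thebibliography}
\end{document}
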